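\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Extremal Squeeze Durations under a Single Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Das, Goswami and Rajani detect volatility regimes from the durations of squeezes, the periods during which the sample variance of the last $n$ returns stays below its $p$-quantile. We study how long these periods can be when there is only one regime. For fixed $p$ and $n\to\infty$, the supremum of the mean squeeze duration over all i.i.d.\ return laws is $(1+o(1))\,n/\ln(1/p)$. No moment or shape condition is imposed, and the law may depend on $n$. Single-regime jump diffusions approach this bound, and every sequence of laws that approaches it has asymptotically exponential durations. Two exact results hold for each $n\ge2$. For unimodal returns, with the squares centred at the mode instead of the window mean, the supremum is $1/(1-p^{1/n})$. For any window statistic of i.i.d.\ returns that has a continuous law, the probability that a squeeze ends at a given step, averaged over $p$, is at least $1/(4n+2)$, and this is sharp.
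\end{abstract}
\maketitle

\noindent{\bf Key words:} Squeeze duration, Jump diffusion, Block factor, Isoperimetric inequality\\
{\bf AMSC:} 60E15, 60G10, 62M07, 91G70

\section{Introduction}
The jump diffusions of Merton \cite{Me} and the regime switching models of Hamilton \cite{Ha} offer two explanations for the heavy tails of asset returns. They differ in that regimes make volatility persistent, while jumps leave the returns independent. Volatility is usually measured over a moving window, however, and it has been known since Slutsky \cite{Sl} that moving windows create persistence of their own.

Das and Goswami \cite{DG}, and then Das, Goswami and Rajani \cite{DGR}, built their inference of regimes on such a window. An asset is in a $p$-squeeze while the sample variance of its last $n$ returns is below the $p$-quantile of that statistic. Their discriminating statistic consists of the mean, standard deviation, skewness and kurtosis of the squeeze durations. In \cite{DGR} the single-regime jump diffusion is rejected by comparing the mean duration with simulations of its Gaussian part. This comparison presumes that the threshold has removed the jumps. To extend it to an unknown jump law, or to arbitrary i.i.d.\ returns, one must know the longest mean duration that a single regime can produce.

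The mean duration equals $p/u$, where $u$ is the probability that a squeeze ends at a given step. The problem is therefore to bound $u$ from below. Independence of disjoint windows gives $u\ge p(1-p)/n$. Runs of general window processes are studied in \cite{AF,Ja}. For $n=2$, the least value of $u$ over all window rules is given in \cite{dV}, and \cite{GKV} extends this to one-dependent sequences. For $p<1/2$, which is the range used in practice, no bound for general window rules can be sharp for the sample variance when $n$ is large (Remark \ref{star}). The results closest to ours in form are the edge-isoperimetric inequality for monotone subsets of a biased cube \cite{KK}, its stability version \cite{EKL}, and Wu's entropy inequality for Poisson functionals \cite{Wu}. They lead to the function $p\ln(1/p)$ for monotone events. A squeeze is not a monotone event, since an additional jump can lower the sample variance.

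In this paper we prove that $\liminf nu\ge p\ln(1/p)$ as $n\to\infty$, for the statistic of \cite{DGR} and for every sequence of i.i.d.\ return laws. We construct single-regime jump diffusions which approach this bound. We also show that near equality forces the squeezes to be the windows that avoid a set of rare returns. Their durations are then asymptotically exponential, like the sojourn times of a Markov regime. For a fixed window we prove the sharp inequality $u\ge p(1-p^{1/n})$ in two forms. It holds at every $p$ for the realized variance of unimodal returns about their mode. It holds on average over $p$ for every window statistic with a continuous law. To our knowledge these bounds are new. We do not prove the fixed-window inequality at each single $p$ for the sample variance itself.

Section \ref{setting} relates the exit probability $u$ to the statistic of \cite{DGR}. Section \ref{example} contains the extremal example. The lower bound for long windows is proved in Section \ref{lower}, and the fixed-window results are proved in Section \ref{finite}. Section \ref{data} compares the extremal values with the data of \cite{DGR}, and Section \ref{end} concludes.

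\section{Squeeze and expansion duration under a single regime}\label{setting}
\subsection{Model hypothesis}
Throughout, the returns $X_i$, $i\in\mathbb Z$, are i.i.d.\ and $n\ge2$. The main example is the discrete Merton jump diffusion (MJD) of \cite{DGR},
\begin{equation}\label{mjd}
X_i=\mu\Delta+\beta\sqrt\Delta\,Z_i+\sum_{j=1}^{\mathcal N_i}\xi_{ij},\qquad\beta>0.
\end{equation}
Here $Z_i$ is standard normal, $\mathcal N_i$ is Poisson with mean $\Lambda\Delta$, and all the variables are independent. The jumps $\xi_{ij}$ have a common law on $(-1,\infty)\setminus\{0\}$ with mean zero and finite variance. Put
\[
Q(x_1,\dots,x_m):=\sum_{i=1}^m(x_i-\bar x)^2=\min_{c}\sum_{i=1}^m(x_i-c)^2 .
\]
The empirical volatility of a window is $(Q/((n-1)\Delta))^{1/2}$. The second expression shows that $Q$ is superadditive over disjoint groups of entries. In particular, deleting an entry cannot increase $Q$.

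\begin{Definition}\label{def}
Given a level $q\ge0$, let $J_k:=\one\{Q(X_{k+1},\dots,X_{k+n})\le q\}$. The squeeze probability and the exit probability are
\[
p:=P(J_0=1),\qquad u:=P(J_0=1,\,J_1=0).
\]
If $0<p<1$, the squeeze duration $D$ has the law of $\min\{k\ge1\mid J_k=0\}$ given $J_{-1}=0$, $J_0=1$. Expansions are the runs of zeros of $J$. When $Q$ has a continuous law, we write $u(p)$ for the exit probability at a $p$-quantile. We use the same notation for other window statistics.
\end{Definition}

We have $p(1-p)=P(J_0=1,J_n=0)\le nu$, so $u>0$. Let $\rho_k:=P(J_0=\dots=J_k=1)$. Stationarity and the independence of disjoint windows give
\begin{equation}\label{run}
P(D>k)=\frac{\rho_k-\rho_{k+1}}u,\qquad E(D-k)^+=\frac{\rho_k}u,\qquad\rho_k\le p^{k/n}.
\end{equation}
Thus the mean squeeze duration is $p/u$. Likewise, the mean expansion duration is $(1-p)/u$.

Let $J_0'$ be obtained from $J_0$ by replacing one specified return in the window with an independent copy. Since $Q$ is symmetric,
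\begin{equation}\label{infl}
E|J_0-J_0'|=2u .
\end{equation}

\subsection{Long run value of the discriminating statistic}
The procedure of \cite{DGR} starts from $N$ returns with average $\bar X$. It replaces $X_i$ by $\bar X$ whenever $|X_i-\bar X|\ge\gamma_N\hat\beta$. Here $\gamma_N=\sqrt\Delta\,\Phi^{-1}\big((1+(1-\hat p)^{1/N})/2\big)$ for a fixed $\hat p\in(0,1)$, and $\hat\beta$ is the largest fixed point of
\begin{equation}\label{fix}
y\mapsto\Big(\frac1{N\Delta}\sum_{i=1}^N(X_i-\bar X)^2\,\one\{|X_i-\bar X|\le\gamma_Ny\}\Big)^{1/2}.
\end{equation}
The statistic $T_1$ is the average length of the completed runs of the resulting empirical volatility below its empirical $p$-quantile. For $p$-expansions, the same definition is applied to the negative of the empirical volatility.

\begin{Lemma}\label{link}
Suppose that $X_1$ has finite variance and that $Q(X_1,\dots,X_n)$ has a continuous law. Let $N\to\infty$ with everything else fixed. Then almost surely $T_1\to p/u(p)$ for $p$-squeezes and $T_1\to p/u(1-p)$ for $p$-expansions.
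\end{Lemma}
\begin{proof}
The map \eqref{fix} is bounded and nondecreasing, and $\gamma_N\to\infty$. At $y_0=(\operatorname{Var}X_1/(2\Delta))^{1/2}$ its value tends to $\sqrt2\,y_0$. Hence eventually it has a fixed point in $[y_0,\infty)$. So $\gamma_N\hat\beta\to\infty$, and only $o(N)$ returns and $o(N)$ windows are altered.

By the ergodic theorem, the empirical distribution function of the window values then converges uniformly to the continuous distribution function of $Q$. The windows declared to be in a squeeze therefore number $pN+o(N)$, as do the windows with $J_k=1$. Among the unaltered windows, one of these two sets contains the other. So they differ in $o(N)$ places.

It follows that there are $u(p)N+o(N)$ runs. For each $\eps>0$, exits eventually occur among both the first and the last $\eps N$ windows. Hence the incomplete runs at the two ends have length $o(N)$, and $T_1\to p/u(p)$. The proof for expansions is the same.
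\end{proof}

\section{An extremal jump diffusion}\label{example}
If the jump sizes are spread over many scales, the largest jump in a window determines the order of magnitude of its sample variance. The empirical volatility then behaves like a moving maximum.

\begin{Theorem}\label{ex}
Fix $n,\mu,\Delta$ and $\Lambda>0$. For $s\ge1$ consider \eqref{mjd} with $\beta=e^{-s^2}$ and jumps distributed as $UV^s/2$, where $U$ and $V$ are independent and uniform on $[-1,1]$ and $[0,1]$ respectively. For every $p\in(e^{-n\Lambda\Delta},1)$, as $s\to\infty$,
\[
u(p)\to p\,(1-p^{1/n}),\qquad P(D>k)\to p^{k/n}\quad(k\ge0),
\]
and all moments of $D$ converge to those of this geometric law. The same holds with $Q$ replaced by $\sum_{i=1}^n(X_i-\mu\Delta)^2$.
\end{Theorem}
\begin{proof}
The returns have a density, so both statistics have continuous laws. Use the same normal, Poisson and uniform variables for all $s$. Let $V_i^*$ be the largest $V$ among the jumps of step $i$, and zero if there are none. Almost surely the $V$'s are distinct and the $U$'s are nonzero, so $|X_i-\mu\Delta|^{1/s}\to V_i^*$. Since
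\[
\max_{i,j\le n}\tfrac12(X_i-X_j)^2\le Q(X_1,\dots,X_n)\le\sum_{i=1}^n(X_i-\mu\Delta)^2,
\]
both statistics, raised to the power $1/(2s)$, converge almost surely to $\max_{i\le n}V_i^*$.

This limit has distribution function $e^{-n\Lambda\Delta(1-z)}$ on $[0,1]$. Hence the $p$-quantiles converge to the point $z_p\in(0,1)$ with $P(V_1^*\le z_p)=p^{1/n}$. It follows that $J_k\to\one\{V^*_{k+1},\dots,V^*_{k+n}\le z_p\}$ almost surely. So $\rho_k\to p^{1+k/n}$. The assertions follow from $u=\rho_0-\rho_1$ and \eqref{run}.
\end{proof}

\begin{Remark}\label{star}
Other window statistics can have longer squeezes. Let $X_i=\pm1$ with total probability $(1-p)^{1/n}$, and $X_i=0$ otherwise. The uncentred sum $\sum_{i\le n}X_i^2$ is at most $n-1$ exactly when the window contains a zero. This event has probability $p$, and
\[
u=(1-p)\big(1-(1-p)^{1/n}\big)\sim\frac{1-p}n\,\ln\frac1{1-p}.
\]
For $p<1/2$ and large $n$ this is smaller than the limit in Theorem \ref{ex} by a constant factor. For $n=20$ and $p=0.15$ the two mean durations are $21.8$ and $11.05$. So a proof that Theorem \ref{ex} is optimal among all return laws must use the subtraction of the window mean.
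\end{Remark}

\section{Lower bound for long windows}\label{lower}
In this section the law of the returns and the level $q=q_n$ may depend on $n$. We write $Q_m:=Q(X_1,\dots,X_m)$ and $A:=\{Q_n\le q\}$, and we denote the probabilities of Definition \ref{def} by $p_n$ and $u_n$. We also need
\[
v_n:=P(Q_{n-1}\le q<Q_n).
\]
We shall use twice that, if $Y$ has median $m$ and $Y'$ is an independent copy of $Y$, then
\begin{equation}\label{sym}
E[(Y-m)^2\wedge1]\le2E[(Y-Y')^2\wedge1].
\end{equation}
Indeed, given $Y$, we have $|Y-Y'|\ge|Y-m|$ with probability at least $1/2$.

\begin{Definition}
The squeezes are of jump type if there are Borel sets $O_n\subset\mathbb R$ such that
\[
P\big(A\,\triangle\,\{X_1,\dots,X_n\notin O_n\}\big)\to0 .
\]
\end{Definition}

\subsection{A martingale inequality}
In Remark \ref{star} one return can raise the conditional probability of a squeeze from $p$ to $1$. When $v_n$ is small, such upward moves are unlikely to be available. A martingale computation of entropy, in the spirit of \cite{Wu}, then gives the sharp constant.

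\begin{Lemma}\label{mart}
Suppose that $p_n\to p\in(0,1)$, $nu_n\to\ell<\infty$ and $v_n\to0$. Then $\ell\ge p\ln(1/p)$. If equality holds, the squeezes are of jump type.
\end{Lemma}
\begin{proof}
Let $\F_k=\sigma(X_1,\dots,X_k)$, and put
\[
M_k=P(A\mid\F_k),\qquad d_k=M_k-M_{k-1},\qquad B_k=P(Q_{n-1}\le q<Q_n\mid\F_k).
\]
By \eqref{infl} and Jensen's inequality $E|d_k|\le2u_n$, so $Ed_k^+=Ed_k^-\le u_n$. Deleting $X_k$ cannot increase $Q$. Hence $M_k\le P(Q_{n-1}\le q\mid\F_{k-1})=M_{k-1}+B_{k-1}$, that is, $d_k\le B_{k-1}$. With the convention $0/0=0$, define
\[
e_k=E[d_k^-\mid\F_{k-1}],\qquad g_k=E[(d_k^-)^2\mid\F_{k-1}]/M_{k-1}.
\]
Since $d_k^-\le M_{k-1}$, we have $g_k\le e_k$ and $Eg_k\le u_n$.

Let $\eps=(v_n+1/n)^{1/3}$ and $h(x)=(x+\eps)\ln(x+\eps)$, and let $\tau=n\wedge\min\{k\mid B_k>\eps^2\}$. Doob's inequality gives $P(\tau<n)\le\eps$. On $\{\tau\ge k\}\in\F_{k-1}$ we have $d_k^+\le\eps^2$. Using $\ln y\le y-1$ and $E[d_k\mid\F_{k-1}]=0$, we obtain on this event
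\begin{align*}
E[h(M_k)-h(M_{k-1})\mid\F_{k-1}]
&=E\Big[(M_k+\eps)\ln\frac{M_k+\eps}{M_{k-1}+\eps}\Bigm|\F_{k-1}\Big]\\
&\le\frac{E[d_k^2\mid\F_{k-1}]}{M_{k-1}+\eps}\le g_k+\eps E[d_k^+\mid\F_{k-1}].
\end{align*}
Since $M_\tau\in\{0,1\}$ with probability at least $1-\eps$, we have $Eh(M_\tau)\to0$. Also $h(M_0)\to p\ln p$. Summing over $k$ gives
\begin{equation}\label{ent}
p\ln(1/p)-o(1)\le\sum_{k=1}^nEg_k\le nu_n ,
\end{equation}
which proves the inequality.

Now suppose that $\ell=p\ln(1/p)$. By \eqref{ent}, the nonnegative numbers $u_n-Eg_k$ have sum $o(1)$. So there is $k=o(n)$ with $n(u_n-Eg_k)\to0$. For this $k$,
\[
nEg_k\to p\ln(1/p),\qquad nE(e_k-g_k)\to0 .
\]
Given $\F_{k-1}$, the variables $P(A\mid\F_{k-1},X_i)-M_{k-1}$, $k\le i\le n$, are projections of $\one_A$ on mutually orthogonal subspaces, and each has the conditional law of $d_k$. Bessel's inequality gives $g_k\le1/(n-k+1)$.

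For $z\in\mathbb R^{k-1}$ let $A_z=\{Q(z,X_k,\dots,X_n)\le q\}$. By \eqref{infl}, the average of $P(A\triangle A_z)$ over the law of $(X_1,\dots,X_{k-1})$ is at most $2ku_n\to0$. Thus $P(A\triangle A_z)$ and $n(e_k-g_k)(z)$ tend to zero uniformly on a set of $z$ whose probability tends to one. As $ng_k$ is bounded, this set contains a point $z$ with $ng_k(z)\ge p\ln(1/p)-o(1)$.

For this $z$ we have $P(A_z)\to p$, and $W:=P(A_z\mid X_k)/P(A_z)$ satisfies
\[
nE[((1-W)^+)^2]\ge\ln(1/p)-o(1),\qquad nE[W(1-W)^+]\to0 .
\]
Let $O_n$ be the set of values of $X_k$ for which $W\le1/2$. Outside $O_n$ we have $((1-W)^+)^2\le W(1-W)^+$, and on $O_n$ we have $W\le2W(1-W)$. Therefore
\[
nP(X_k\in O_n)\ge\ln(1/p)-o(1),\qquad nE[W;X_k\in O_n]\to0 .
\]
Let $C=\{X_k,\dots,X_n\notin O_n\}$. The first relation gives $P(C)\le p+o(1)$. The second, with a union bound, gives $P(A_z\setminus C)\to0$. Hence $P(A\triangle C)\to0$. In particular $P(C)\to p$, so $P(X_1\in O_n)=O(1/n)$. The first $k-1$ returns thus avoid $O_n$ with probability tending to one.
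\end{proof}

\subsection{The effect of centring}
The next lemma fails for the uncentred sum of squares. Its proof shows that an event with $u_n=O(1/n)$ is asymptotically independent of the window mean. This is a discrete counterpart of the fact that an indicator with a square integrable Malliavin derivative is constant \cite[Section 1.2]{Nu}.

\begin{Lemma}\label{centre}
Suppose that $EX_1=0$, $EX_1^2=1$ and $|X_1|\le\delta_n\sqrt n$, where $\delta_n\to0$. If $nu_n$ is bounded, then $v_n\to0$.
\end{Lemma}
\begin{proof}
Suppose that $v_n\ge c>0$ along a subsequence. The variable $Q_n-Q_{n-1}$ is nonnegative with mean one. So, for $L=2/c$,
\begin{equation}\label{near}
P(0<Q_n-q\le L)\ge c/2 .
\end{equation}
Put $x_i=X_i/\sqrt n$ and $G=\sum_{i\le n}x_i$. Then $Q_n=\sum_{i\le n}X_i^2-G^2$ and $EG^2=1$. By \eqref{near}, $\sum X_i^2$ lies in an interval of bounded length with probability bounded away from zero.

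Esseen's inequality \cite{Es} states that a sum of $n$ i.i.d.\ variables $Y_i$ lies in a given interval of length $l\ge1$ with probability at most $Cl\,(nE[(Y_1-Y_2)^2\wedge1])^{-1/2}$, where $C$ is absolute. Let $\eta_i$ be $X_i^2$ minus a median of $X_1^2$. With \eqref{sym} we get
\begin{equation}\label{eta}
nE[\eta_1^2\wedge1]=O(1).
\end{equation}
By the Cauchy--Schwarz inequality, $\alpha:=nE[x_1\eta_1;|\eta_1|\le1]$ is bounded. Define
\[
H:=\sum_{i\le n}X_i^2-\alpha G+\alpha^2/4-q,\qquad\text{so that}\qquad Q_n-q=H-(G-\alpha/2)^2 .
\]

\emph{Step 1: a criterion for independence from $G$.} Let $F$ be a uniformly bounded symmetric function of $X_1,\dots,X_n$, and let $F'$ be its value after $X_1$ is resampled. Suppose that
\begin{equation}\label{crit}
nE\big|E[x_1F\mid X_2,\dots,X_n]\big|\to0,\qquad nE[x_1^2|F-F'|]\to0 .
\end{equation}
We claim that $E[F\,(g(G)-Eg(Z))]\to0$ for every bounded Lipschitz $g$, where $Z$ is standard normal.

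Stein's equation $\varphi'(z)-z\varphi(z)=g(z)-Eg(Z)$ has a solution with $\varphi$ and $\varphi'$ bounded and $\varphi'$ Lipschitz \cite[Lemma 2.4]{CGS}. Put $G_1=G-x_1$. By symmetry and Taylor's formula,
\[
E[FG\varphi(G)]=nE[x_1F\varphi(G_1)]+nE[x_1^2F\varphi'(G_1)]+O(\delta_n).
\]
By \eqref{crit}, the first term tends to zero, and $F$ may be replaced by $F'$ in the second. The pair $(F',G_1)$ is independent of $x_1$ and has the law of $(F,G_1)$. So the right side is $E[F\varphi'(G)]+o(1)$, which proves the claim.

\emph{Step 2: two choices of $F$.} For $F=\one_A$, we use $E[x_1F'\mid X_2,\dots,X_n]=0$ and \eqref{infl}. The two quantities in \eqref{crit} are then at most $2\delta_nnu_n$ and $2\delta_n^2nu_n$, and both tend to zero.

Next let $F=\psi(H)$, where $\psi$, $\psi'$ and $\psi''$ are bounded. Write $H=r+\eta_1-\alpha x_1$, where $r$ does not depend on $X_1$. Considering $|\eta_1|\le1$ and $|\eta_1|>1$ separately gives
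\[
\big|\psi(H)-\psi(r)-\psi'(r)\big(\eta_1\one\{|\eta_1|\le1\}-\alpha x_1\big)\big|\le C(\eta_1^2\wedge1+x_1^2).
\]
Multiply the expression inside the modulus by $x_1$ and integrate over $X_1$. The terms containing $\psi(r)$ and $\psi'(r)$ vanish, the latter by the choice of $\alpha$. By \eqref{eta}, the first quantity in \eqref{crit} is $O(\delta_n)$.

For $\theta\in(0,1)$ we have $|F-F'|\le C(\theta+\delta_n)$ unless $|\eta_1|$ or its resampled value exceeds $\theta$. By \eqref{eta} this exception has probability $O(1/(n\theta^2))$. So the second quantity is $O(\theta+\delta_n+\delta_n^2/\theta^2)$ for every $\theta$, and it also tends to zero.

\emph{Step 3: the limit.} By Step 1 with $F=1$, $G$ converges in law to $Z$. Pass to a subsequence on which $\alpha\to\alpha_0$ and $(H,G)\to(H_0,Z)$ in law on $[-\infty,\infty]\times\mathbb R$. The choices $F=\psi(H)$, with $\psi$ having limits at $\pm\infty$, show that $H_0$ and $Z$ are independent. In particular $H_0\ne(Z-\alpha_0/2)^2$ almost surely.

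The choice $F=\one_A$ now shows that the event $\{H_0\le(Z-\alpha_0/2)^2\}$ is independent of $Z$. Hence $P(H_0\le y)$ is constant for $y>0$, that is, $P(0<H_0<\infty)=0$. Therefore
\[
\limsup P(0\le Q_n-q\le L)\le P\big(0\le H_0-(Z-\alpha_0/2)^2\le L\big)=0,
\]
which contradicts \eqref{near}.
\end{proof}

\subsection{Limit law of a window}
\begin{Lemma}\label{limit}
Suppose that $q=1$ and $p_n\to p>0$. After translating the returns and passing to a subsequence, there are a number $b\ge0$ and a measure $\nu$ on $(0,\infty]$ such that the following hold for $m=n-1$ and $m=n$.
\begin{enumerate}
\item[(i)] The measures $n(y\wedge1)P(X_1^2\in dy)$ converge weakly on $[0,\infty]$ to the finite measure $b\delta_0+(y\wedge1)\nu(dy)$.
\item[(ii)] With $S_m=\sum_{i\le m}X_i^2$, we have $e^{-Q_m}-e^{-S_m}\to0$ in probability.
\item[(iii)] $Q_m$ converges in law on $[0,\infty]$ to $b+\Sigma$, where $\Sigma$ is the sum of the points of a Poisson process of intensity $\nu$.
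\end{enumerate}
\end{Lemma}
\begin{proof}
Superadditivity gives $Q_n\ge\frac12\sum_{j\le n/2}(X_{2j-1}-X_{2j})^2$. Hence
\[
p_n\le e\,\big(Ee^{-(X_1-X_2)^2/2}\big)^{\lfloor n/2\rfloor},
\]
and so $nE[(X_1-X_2)^2\wedge1]=O(1)$. First translate the returns to have median zero. Then $nE[X_1^2\wedge1]=O(1)$ by \eqref{sym}, and $c_n:=E[X_1;|X_1|\le1]$ is $O(n^{-1/2})$. The final translation is $\tilde X_i=X_i-c_n$. It preserves the bound $nE[\tilde X_1^2\wedge1]=O(1)$, so (i) follows by compactness.

For (ii), write
\[
\sum_{i\le m}\tilde X_i=\sum_{i\le m}\big(X_i\one\{|X_i|\le1\}-c_n\big)+\sum_{i\le m}X_i\one\{|X_i|>1\}.
\]
The first sum has mean zero and bounded variance. The number $K$ of nonzero terms in the second sum has bounded mean. Once $|c_n|\le1/2$, the square of the second sum is at most $4K\sum_{i\le m}\tilde X_i^2$. So for the translated returns
\[
0\le S_m-Q_m=\frac1m\Big(\sum_{i\le m}\tilde X_i\Big)^2\le O_P(1/n)\,(1+S_m),
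\]
which implies (ii).

For $\theta>0$ the function $(1-e^{-\theta y})/(y\wedge1)$ extends continuously to $[0,\infty]$. Hence (i) gives
\[
Ee^{-\theta S_m}\to\exp\Big(-b\theta-\int(1-e^{-\theta y})\,\nu(dy)\Big).
\]
Together with (ii), this proves (iii).
\end{proof}

\subsection{The sharp bound}
\begin{Theorem}\label{main}
For each $n$ let the returns be i.i.d.\ with an arbitrary law, and let the level $q_n$ be such that $p_n\to p\in(0,1)$. Then
\[
\liminf_{n\to\infty}nu_n\ge p\ln(1/p).
\]
If $nu_n\to p\ln(1/p)$, then the squeezes are of jump type, and $D/n$ converges in law and with all moments to the exponential distribution of rate $\ln(1/p)$.
\end{Theorem}
\begin{proof}
We first prove the inequality and the assertion on jump type. For both we may pass to subsequences, so assume that $nu_n\to\ell<\infty$. If $q_n=0$, raise it so slightly that $P(A)$ changes by at most $n^{-2}$. This does not change $p$ or $\ell$. Rescale to $q_n=1$ and apply Lemma \ref{limit}.

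\emph{Case 1: $P(b+\Sigma=1)=0$.} Here $v_n=P(Q_{n-1}\le1)-P(Q_n\le1)\to0$, and Lemma \ref{mart} applies.

In the remaining cases $b+\Sigma$ has an atom at $1$, so $b\le1$. An infinitely divisible law with infinite L\'evy measure has no atoms \cite[Theorem 27.4]{Sa}. Applying this to the sum of the Poisson points in $(0,1]$, we see that $\lambda:=\nu((0,\infty])$ is finite. By Lemma \ref{limit}(i) and a diagonal argument, there are $\eps_n\to0$ such that
\begin{equation}\label{big}
nP(X_1^2\in\cdot\,,\ |X_1|>\eps_n)\to\nu\ \text{ weakly on }[0,\infty],\qquad nE[X_1^2;|X_1|\le\eps_n]\to b .
\end{equation}
Call a return big if its modulus exceeds $\eps_n$, and small otherwise. The sum of the squares of the small returns in a window has variance $O(\eps_n^2)$. So it tends to $b$ in probability.

\emph{Case 2: $b=1$.} Condition on $X_1,\dots,X_{n+1}$ all being small, an event whose probability tends to $e^{-\lambda}>0$. These returns remain i.i.d., their exit probability is still $O(1/n)$, and $Q_n\to1$ in probability. Their variance $s_n^2$ thus satisfies $(n-1)s_n^2=EQ_n\ge1-o(1)$. After standardization they are bounded by $2\eps_n/s_n=o(\sqrt n)$. By Lemma \ref{centre}, the conditional probability of $\{Q_{n-1}\le1<Q_n\}$ tends to zero.

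The probability that $Q_{n-1}\le1$ while one of $X_1,\dots,X_{n-1}$ is big also tends to zero. Indeed, the small returns already contribute $1+o_P(1)$ to $S_{n-1}$, and the limit $\nu$ in \eqref{big} has no mass at zero. Finally, $X_n$ and $X_{n+1}$ are small with probability tending to one. So $v_n\to0$, and Lemma \ref{mart} applies again.

\emph{Case 3: $b<1$.} Here $v_n$ need not tend to zero, and we argue directly. We have $\lambda>0$, since otherwise $p=1$. Let $a_{n,j}$ be the probability of $A$ given that exactly $j$ returns in the window are big. Pass to a subsequence on which $a_{n,j}\to a_j$ for every $j$. Let $Y_1,Y_2,\dots$ be i.i.d.\ with law $\nu/\lambda$. By \eqref{big} and Lemma \ref{limit}(ii),
\[
P(b+Y_1+\dots+Y_j<1)\le a_j\le P(b+Y_1+\dots+Y_j\le1).
\]
In particular $a_0=1$.

We use the Loomis--Whitney inequality for product measures \cite{Fi}. It states that if $E_1,\dots,E_{j+1}$ are events determined by $j+1$ independent variables, and $E_i$ does not depend on the $i$-th variable, then $P(\bigcap_iE_i)^j\le\prod_iP(E_i)$. Since $Y_i>0$, the inequality $b+Y_1+\dots+Y_{j+1}\le1$ becomes strict when any $Y_i$ is deleted. So $a_{j+1}^j\le a_j^{j+1}$, and $a_j^{1/j}$ is nonincreasing for $j\ge1$. Its limit is zero, because $a_j\le e^\theta(Ee^{-\theta Y_1})^j$ for all $\theta>0$.

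Define $c\ge0$ by $e^c=\sum_ja_j\lambda^j/j!$, so that $p=e^{c-\lambda}$. Put $w_j=(a_j\lambda^j-c^j)/j!$ for $j\ge1$. Then $\sum_jw_j=0$. If $c=0$, all the $w_j$ vanish. If $c>0$, the monotonicity just proved gives $j_0$ with $w_j\ge0$ for $j\le j_0$ and $w_j<0$ for $j>j_0$. Hence
\[
\sum_jjw_j=\sum_j(j-j_0)w_j<0\qquad\text{if }c>0 .
\]

Let $\pi_n=P(|X_1|>\eps_n)$, and let $K$ be the number of big returns among $X_2,\dots,X_n$. Then
\[
u_n\ge E[J_0-J_1;\ X_1\text{ small},\ X_{n+1}\text{ big}]=\pi_n(1-\pi_n)\,E[a_{n,K}-a_{n,K+1}].
\]
Since $n\pi_n\to\lambda$ and $K$ is asymptotically Poisson with mean $\lambda$,
\[
\ell\ge e^{-\lambda}\Big(\lambda e^c-\sum_j\frac{ja_j\lambda^j}{j!}\Big)=p\ln(1/p)-e^{-\lambda}\sum_jjw_j\ge p\ln(1/p).
\]
Equality forces $c=0$, that is, $a_j=0$ for all $j\ge1$. The squeezes are then of jump type with $O_n=\{|x|>\eps_n\}$.

\emph{The law of the duration.} Suppose that $nu_n\to p\ln(1/p)$. The squeezes are of jump type, and so $P(X_1\notin O_n)^n\to p$. Fix $t>0$ and an integer $r>t$, and put $\delta=t/r$. Divide $[0,\lfloor nt\rfloor]$ into $r$ intervals with integer endpoints and lengths $n\delta+O(1)$. The probability that $J=1$ at all $r+1$ endpoints tends to $p^{1+t}$.

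An interval of length $m=n\delta+O(1)$ contains $mu_n$ exits on average. So the probability that $J=1$ at both of its ends, but not throughout, is at most
\[
mu_n-P(J_0=1,J_m=0)\to\delta p\ln(1/p)-p(1-p^\delta)=O(\delta^2).
\]
Summing over the intervals and letting $r\to\infty$ gives $\rho_{\lfloor nt\rfloor}\to p^{1+t}$.

By \eqref{run}, $E(D/n-t)^+\to p^t/\ln(1/p)$ for $t\ge0$, and these functions have a common bound that decays exponentially in $t$. For $Y\ge0$ and $k\ge2$ we have $EY^k=k(k-1)\int_0^\infty t^{k-2}E(Y-t)^+dt$. Hence all moments of $D/n$ converge to those of the stated exponential law. That law is determined by its moments, so the proof is complete.
\end{proof}

\begin{Corollary}\label{cor}
Fix $p\in(0,1)$. Over all i.i.d.\ return laws and all levels with squeeze probability $p$, the supremum of the mean squeeze duration is
\[
(1+o(1))\,\frac n{\ln(1/p)}\qquad(n\to\infty).
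\]
For expansions of probability $p$, the supremum of the mean duration is $(1+o(1))\,np/\big((1-p)\ln\frac1{1-p}\big)$. Both statements remain true when the supremum is restricted to the models \eqref{mjd}.
\end{Corollary}
\begin{proof}
For the upper bounds, apply Theorem \ref{main} at $p$ and at $1-p$ to nearly extremal laws. For the lower bounds, apply Theorem \ref{ex} for each $n$, and note that $n(1-p^{1/n})\to\ln(1/p)$.
\end{proof}

\section{Finite window properties}\label{finite}
We now prove two versions of the inequality $u\ge p(1-p^{1/n})$ that have no error term.

\subsection{Unimodal returns}
Call $K\subset[0,\infty)^n$ a symmetric corner if it is bounded, convex, invariant under permutations of the coordinates, and closed under decreasing a coordinate within $[0,\infty)$. Write $|K|$ for its volume, and put
\[
c(K):=\big|\{x\in[0,\infty)^{n+1}\mid(x_1,\dots,x_n)\in K,\ (x_2,\dots,x_{n+1})\in K\}\big| .
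\]

\begin{Lemma}\label{corner}
Every symmetric corner in dimension $n\ge1$ satisfies $c(K)\le|K|^{1+1/n}$.
\end{Lemma}
\begin{proof}
There is equality if $n=1$ or $|K|=0$. We use induction on $n$, and by scaling we assume $|K|=1$. Let $K_x$ be the section of $K$ on which one given coordinate equals $x$, and let $W(x)=|K_x|$. The sections are symmetric corners and they decrease with $x$. So $W$ is a nonincreasing probability density. It is log-concave by the Brunn--Minkowski inequality.

We compute $c(K)$ in two ways. Fixing $x_1$ and $x_{n+1}$, and using that the sections are nested, we get
\begin{equation}\label{c1}
c(K)=\iint W(x\vee x')\,dx\,dx'=2\int xW(x)\,dx .
\end{equation}
Fixing $x_2$ instead, and using the induction hypothesis and Jensen's inequality, we get
\begin{equation}\label{c2}
c(K)=\int c(K_x)\,dx\le\int W^{1+1/(n-1)}\le\Big(\int W^2\Big)^{1/(n-1)} .
\end{equation}

Let $\zeta$ have density $W$, and let $\bar W(x)=P(\zeta>x)$. By log-concavity, $\bar W(x)/W(x)=\int_0^\infty W(x+y)/W(x)\,dy$ is nonincreasing on $\{W>0\}$. Two nonincreasing functions of $\zeta$ have nonnegative covariance. Therefore
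\begin{equation}\label{c3}
\int W^2\cdot\int xW(x)\,dx=E[W(\zeta)]\;E\Big[\frac{\bar W(\zeta)}{W(\zeta)}\Big]\le E[\bar W(\zeta)]=\frac12 .
\end{equation}
Multiplying \eqref{c1} by the $(n-1)$-th power of \eqref{c2} and using \eqref{c3} gives $c(K)^n\le1$.
\end{proof}

The one-dimensional step \eqref{c3} is a moment--entropy comparison of the kind studied in \cite{BN,MNT}.

\begin{Theorem}\label{uni}
Let the returns be i.i.d.\ and unimodal with mode $\theta$, an atom at $\theta$ being allowed. Let $\Psi:[0,\infty)^n\to\mathbb R$ be convex, symmetric and nondecreasing in each coordinate. For the window statistic $\Psi(|X_1-\theta|,\dots,|X_n-\theta|)$ and every level with $0<p<1$,
\[
u\ge p\,(1-p^{1/n}),\qquad\text{that is,}\qquad ED\le\frac1{1-p^{1/n}} .
\]
For the realized variance $\sum_{i\le n}(X_i-\theta)^2$ this bound is sharp for all $n\ge2$ and all $p$, even among the unimodal models \eqref{mjd}.
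\end{Theorem}
\begin{proof}
Unimodality means that the distribution function of $X_1$ is convex to the left of $\theta$ and concave to the right. So the distribution function of $|X_1-\theta|$ is concave on $[0,\infty)$. Its quantile function $\phi:[0,1)\to[0,\infty)$ is then convex and nondecreasing. Hence
\[
K=\{x\in[0,1)^n\mid\Psi(\phi(x_1),\dots,\phi(x_n))\le q\}
\]
is a symmetric corner. We have $|K|=p$ and $c(K)=P(J_0=J_1=1)=p-u$. Lemma \ref{corner} gives the inequality.

The jump law in Theorem \ref{ex} is a mixture of centred uniform laws. Symmetric unimodal laws are closed under mixtures and, by Wintner's theorem \cite{DJ}, under convolutions. So the returns of Theorem \ref{ex} are unimodal with mode $\mu\Delta$. Taking $\Lambda$ large there proves sharpness.
\end{proof}

Remark \ref{star} shows that unimodality cannot be dropped from this theorem.

\subsection{Average over the percentiles}
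After averaging over $p$, no shape condition is needed on the returns or on the statistic. The proof closes the return series into a short cycle. This device has been used for lower bounds on window sampling schemes \cite{Ki}.

\begin{Theorem}\label{avg}
Let the returns be i.i.d., and let $g:\mathbb R^n\to\mathbb R$ be any measurable window statistic for which $g(X_1,\dots,X_n)$ has a continuous distribution function $F$. Then
\[
\int_0^1u(p)\,dp\ge\frac1{4n+2}=\int_0^1p\,(1-p^{1/n})\,dp .
\]
For each $n\ge2$ the constant is sharp, even for $g=Q$ and the models \eqref{mjd}.
\end{Theorem}
\begin{proof}
Take $2n+1$ i.i.d.\ returns indexed modulo $2n+1$, and put $U_k=F(g(X_{k+1},\dots,X_{k+n}))$. Each $U_k$ is uniform on $[0,1]$. Each pair $(U_k,U_{k+1})$ has the same law as in the original series. Hence
\[
\int_0^1u(p)\,dp=E(U_1-U_0)^+=\tfrac12E|U_1-U_0| .
\]
Since $k-n\equiv k+n+1$, the windows $k+n$ and $k-n$ are consecutive, and both are disjoint from the window $k$. So $U_k$ is independent of $(U_{k+n},U_{k-n})$. It lies strictly between these two values with probability $E|U_1-U_0|$.

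The sequence $U_0,U_n,U_{2n},\dots$ runs around a cycle of odd length $2n+1$, and neighbouring terms are almost surely distinct. Rises and falls cannot alternate around an odd cycle. So almost surely some $U_k$ lies strictly between $U_{k-n}$ and $U_{k+n}$. Therefore $(2n+1)E|U_1-U_0|\ge1$.

For sharpness, apply Theorem \ref{ex} and dominated convergence on $(e^{-n\Lambda\Delta},1)$, and then let $\Lambda\to\infty$.
\end{proof}

\section{Comparison with the empirical study}\label{data}
Section 6 of \cite{DGR} reports the discriminating statistic for eighteen Indian indices, with $n=20$ and $p=0.15$. Table \ref{tab} compares the reported values with the limits in Theorem \ref{ex}.

\begin{table}[ht]
\centering
\caption{Durations for $n=20$ and $p=0.15$}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
& Single-regime MJD, $s\to\infty$ & Range over the indices in \cite{DGR}\\
\hline
Squeeze, mean & 11.05 & 8.94 -- 11.30\\
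Squeeze, standard deviation & 10.54 & 9.50 -- 12.66\\
Squeeze, skewness & 2.00 & 1.10 -- 1.91\\
Squeeze, kurtosis & 9.01 & 3.29 -- 6.49\\
Expansion, mean & 21.81 & 11.22 -- 15.21\\
\hline
\end{tabular}
\end{table}

By Lemma \ref{link} and Theorem \ref{ex}, there is one single-regime model whose long run values of $T_1$, after the maximal threshold has been applied, exceed all eighteen reported mean expansions and seventeen of the eighteen mean squeezes. So means of this size are compatible with independent returns. The higher moments carry further information. By Theorem \ref{main}, any sequence of single-regime models with asymptotically maximal mean squeeze duration has skewness tending to $2$ and kurtosis tending to $9$.

\begin{Remark}
Two restrictions apply to this comparison. First, Lemma \ref{link} concerns $N\to\infty$. At the sample size of \cite{DGR} the threshold is about five estimated standard deviations, and it would remove the largest jumps of our example. We therefore do not claim that the indices have a single regime. Second, $11.05$ is a proved upper bound at $n=20$ only in the setting of Theorem \ref{uni}. For the sample variance it is a value that can be approached. Its optimality is proved asymptotically in Corollary \ref{cor}, and on average over $p$ in Theorem \ref{avg}.
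\end{Remark}

\section{Conclusion}\label{end}
For long windows, we have found how far the mean squeeze duration of \cite{DGR} can be used against i.i.d.\ returns with an unknown law. Fix $p$ and $\eps>0$, and let $n$ be large. A long run mean above $(1+\eps)\,n/\ln(1/p)$ rules out every such law. The constant cannot be lowered, even within the jump diffusion hypothesis of that paper and after its jump removal step. The extremal laws have asymptotically memoryless squeezes.

We leave open whether $u\ge p(1-p^{1/n})$ holds for the sample variance at every $n$, every $p$ and every i.i.d.\ law. Theorem \ref{ex} shows that no larger bound is possible.

\end{document}
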